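# Sharp Bounds for the Size of a Majority Vote that Imitates the Gibbs Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs classifier labels a sample at random. We ask how many real-valued voters must be fixed in advance so that, with high probability, some weighted majority vote of them outputs exactly these labels. We show that the answer is, to first order, the sample size times the *expected disagreement* of the Gibbs classifier. Equivalently, independent labels with arbitrary biases $p_1,\dots,p_m$ can be made linearly separable in dimension $(1+o(1))\sum_i 2p_i(1-p_i)$, and no choice of features does better. When the biases are equal, we also find the best probability of separation exactly, for every sample size and dimension.

## 1 Introduction

In the PAC-Bayes approach of [1], a posterior $Q$ defines a deterministic majority vote and a stochastic Gibbs classifier. It was shown in [2] that the gap between their risks is governed by the *expected disagreement* $d_Q$, the probability that two calls to the Gibbs classifier give different answers. For a given Gibbs risk, more disagreement gives a better guarantee for the vote.

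In this paper, we compare the two classifiers in the other direction. Suppose that the Gibbs classifier has labelled $m$ inputs. How large must a fixed pool of voters be if a deterministic vote, with weights chosen afterwards, is to account for all these labels?

For labels that are fair coins, the answer $m/2$ is the perceptron capacity of [3]. For biased labels, thresholds are known for particular random features [4, 5], and bounds for general i.i.d. features are known up to constant factors [6]. We prove that the best possible threshold is $m\,d_Q$, for every posterior. Since any label noise can be produced by a Gibbs classifier, this also determines how many features a linear model needs to interpolate noisy data: it is $m$ times the asymptotic nearest-neighbour risk of [7].

## 2 Basic Definitions

Let $Q$ be a distribution over classifiers $h:\mathcal X\to\{-1,+1\}$, where $\mathcal X$ is a Borel subset of a Euclidean space. The majority vote is $B_Q(\mathbf x)=\operatorname{sgn}[\mathbf E_{h\sim Q}\,h(\mathbf x)]$, with $\operatorname{sgn}(0)=-1$. The Gibbs classifier $G_Q$ draws a fresh $h\sim Q$ for each input. Following [2], we write

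$$W_Q(\mathbf x,y)\stackrel{\text{def}}{=}\Pr_{h\sim Q}\big(h(\mathbf x)\ne y\big),\qquad d_Q\stackrel{\text{def}}{=}\mathop{\mathbf E}_{(\mathbf x,y)\sim D}2W_Q(1-W_Q),$$

where $D$ is the data distribution.

Fix a sample $S$ with distinct inputs $\mathbf x_1,\dots,\mathbf x_m$, and let $\widehat{d_Q}$ be the empirical value of $d_Q$. Let $p_i\le 1/2$ be the $Q$-weight of the classifiers that disagree with $B_Q$ on $\mathbf x_i$. Our bounds depend on

$$\Delta\stackrel{\text{def}}{=}m\,\widehat{d_Q}=\sum_{i=1}^m2p_i(1-p_i).\tag{1}$$

As in [8], a *voter* is a real-valued function on $\mathcal X$. A pool of voters $f_1,\dots,f_n$ represents $\mathbf x_i$ by $\phi_i=(f_1(\mathbf x_i),\dots,f_n(\mathbf x_i))\in\mathbb R^n$.

**Definition 1** A labelling $\sigma\in\{-1,+1\}^m$ is *separable* if some $\mathbf w\in\mathbb R^n$ satisfies $\sigma_i\langle\mathbf w,\phi_i\rangle>0$ for all $i$.¹ The *imitation probability* $\Pi_n$ is the maximum, over all pools of $n$ voters, of the probability that the labelling produced by $G_Q$ is separable.

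The pool may depend on $Q$ and $S$, but not on the random draws of $G_Q$. Multiplying $\sigma_i$ and $\phi_i$ by $B_Q(\mathbf x_i)$, we assume from now on that the $\sigma_i$ are independent with $\Pr(\sigma_i=-1)=p_i$. Nothing else about $Q$ will be used.

Strict inequalities survive small perturbations. To bound $\Pi_n$ from above, we may therefore assume *general position*: any $n$ or fewer of the $\phi_i$ are linearly independent.

**Theorem 2** *(Function-counting theorem [3, 9]) If $p_i=1/2$ for all $i$, then, for any vectors in general position,*

$$\Pr(\sigma\text{ is separable})=2^{1-m}\sum_{j<n}\binom{m-1}{j}.$$

Fair labels are, in a precise sense, the hardest to separate [10]. For biased labels, the choice of the pool matters and counting is no longer enough. If all $p_i$ equal $p$, a comparison of the numbers of typical and of separable labellings shows only that about $pm$ voters are needed. We will see that the truth is $2p(1-p)m$.

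## 3 A Vote with About $m\,\widehat{d_Q}$ Voters that Imitates $G_Q$

The construction uses the classical representation of sign changes by polynomials [11]. Number the inputs so that $p_1\le\dots\le p_m$, and take $\phi_i=(1,i,\dots,i^{n-1})$. We call this the *polynomial pool*. For this pool, $\sigma$ is separable if and only if $Z<n$, where

$$Z\stackrel{\text{def}}{=}\big|\{i<m:\sigma_i\ne\sigma_{i+1}\}\big|.$$

**Proposition 3** *For any $\epsilon\in\,]0,1]$, if $n\ge(1+\epsilon)(\Delta+1)$, then $\Pi_n\ge1-e^{-\epsilon^2\Delta/6}$.*

*Proof.* We have $\Pr(\sigma_i\neq\sigma_{i+1})=p_i(1-p_i)+p_{i+1}(1-p_{i+1})+(p_{i+1}-p_i)^2$. Hence

$$\mathbf EZ\le\Delta+\sum_{i<m}(p_{i+1}-p_i)^2,\tag{2}$$

which is at most $\mu=\Delta+1$. The changes at odd positions are independent, and so are those at even positions. The Cauchy-Schwarz inequality thus gives $\mathbf Ee^{sZ/2}\le\exp(\mu(e^s-1)/2)$ for $s\ge0$. With $s=\ln(1+\epsilon)$, Markov's inequality gives $\Pr(Z\ge(1+\epsilon)\mu)\le e^{-\epsilon^2\mu/6}$. ∎

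Our main result states that no pool is substantially better.

**Theorem 4** *(Disagreement bound) For any posterior $Q$, any sample, and any $\epsilon\in\,]0,1]$, if $n\le(1-\epsilon)\Delta$, then*

$$\Pi_n\le\frac{16}{\epsilon}\exp\left(-\frac{\epsilon^3\Delta}{512}\right).$$

Hence, for any fixed confidence level in $]0,1[$, the smallest sufficient number of voters is $\Delta+O(\Delta^{2/3}\ln^{1/3}\Delta)$ as $\Delta\to\infty$. This holds uniformly in $m$ and in the $p_i$.

In terms of the empirical Gibbs risk and the empirical variance of $W_Q$, we have

$$\Delta=2m\Big[R_S(G_Q)\big(1-R_S(G_Q)\big)-\mathbf{Var}_S(W_Q)\Big].$$

The variance studied in [2] thus measures the voters that are saved in comparison with uniform noise. For example, a Gibbs risk of $0.1$ costs $0.18\,m$ voters if $W_Q$ is constant. It costs $0.1\,m$ voters if $W_Q$ equals $1/2$ on a fifth of the sample and $0$ elsewhere.

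The next two sections provide the tools for Theorem 4, which is proved in Section 6.

## 4 From Random Labels to Random Faces

Let the $\phi_i$ be in general position. For $V\subseteq\{1,\dots,m\}$, define the family of *faces*

$$\mathcal K_V\stackrel{\text{def}}{=}\Big\{F\subseteq V:\ \exists\,\mathbf w\ne0\text{ with }\langle\mathbf w,\phi_i\rangle=0\text{ on }F\text{ and }\langle\mathbf w,\phi_i\rangle>0\text{ on }V\setminus F\Big\}.$$

A face has fewer than $n$ elements, so its vectors are linearly independent. By perturbing $\mathbf w$, we see that every subset of a face is a face. Moreover, the vectors of two disjoint faces have disjoint convex hulls, since the $\mathbf w$ of one face vanishes on its own hull and is positive on the other.

The next lemma exchanges the negative labels for equations.

**Lemma 5** *Draw $F\subseteq V$ by placing each $i$, independently, in $F$ with probability $p_i$, in $V\setminus F$ with probability $1-2p_i$, and outside $V$ with probability $p_i$. Then*

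$$\Pr(\sigma\text{ is separable})=\Pr(F\ne V,\ F\in\mathcal K_V)+2\Pr\big(F=V,\ n-|V|\text{ is positive and odd}\big).$$

*In particular, $\Pr(\sigma\text{ is separable})\le2\Pr(F\in\mathcal K_V)$.*

*Proof.* A word in $\{+,-,0,*\}^m$ prescribes the sign of each $\langle\mathbf w,\phi_i\rangle$, where $*$ means no constraint. If the word contains a $+$ or a $-$, let $\chi$ be $1$ when the constraints are feasible and $0$ otherwise. For any other word, with $z$ zeros, let $\chi$ be $2$ when $n-z$ is positive and odd, and $0$ otherwise. We claim that, when all letters but the $i$-th are fixed,

$$\chi(+)+\chi(-)=\chi(0)+\chi(*).\tag{3}$$

Suppose first that the fixed letters include a $+$ or a $-$. If they are infeasible, all four terms vanish. Otherwise, their solutions form an open convex subset of a subspace defined by fewer than $n$ equations. By general position, $\langle\cdot,\phi_i\rangle$ is not identically zero on this subspace. It therefore maps the solutions onto a nonempty open interval, and (3) follows.

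Suppose now that the fixed letters consist of $z$ zeros and some stars. Both sides of (3) are then $2$ if $z<n$, and $0$ if $z\ge n$. This proves the claim.

By (3), we have $(1-p_i)\chi(+)+p_i\chi(-)=(1-2p_i)\chi(+)+p_i\chi(0)+p_i\chi(*)$. Applying this to each coordinate of $\mathbf E\chi(\sigma)$ in turn gives the identity. The inequality holds because $V\in\mathcal K_V$ whenever $|V|<n$. ∎

When $W_Q$ is constant on the sample, this solves the problem exactly.

**Theorem 6** *If all the $p_i$ are equal, the polynomial pool is optimal for every $m$ and $n$. That is,*

$$\Pi_n=\Pr(Z<n),\qquad\text{and consequently}\qquad\sum_{n\ge1}(1-\Pi_n)=(m-1)\,\widehat{d_Q}.$$

*Proof.* The second term of Lemma 5 does not depend on the pool. Given $V$, the probability of a set $F$ depends only on its size. It therefore suffices to show that the polynomial pool maximizes the number of faces of each size smaller than $|V|$.

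If $|V|\le n$, all proper subsets of $V$ are faces. Suppose that $|V|>n$ and that $\mathcal K_V$ is nonempty. Then $\emptyset\in\mathcal K_V$, so positive rescalings put all the $\phi_i$, $i\in V$, in an affine hyperplane that avoids the origin. The members of $\mathcal K_V$ are the vertex sets of the proper faces of their convex hull.

The Upper Bound Theorem [12] states that, among convex hulls of $N>r$ points in $\mathbb R^r$, that of $N$ points on the moment curve $s\mapsto(s,s^2,\dots,s^r)$ has the most faces of each dimension. For $r=n-1$, this is the hull given by the polynomial pool.

Finally, $\sum_{n\geq1}\Pr(Z\ge n)=\mathbf EZ=(m-1)\widehat{d_Q}$. ∎

For fair labels, $Z$ is binomial and we recover the value in Theorem 2. The use of random subsets to reduce violated constraints to faces goes back to [13]. The closest result we know is that of [14], which shows that the moment curve maximizes, up to a constant factor, the number of vertices of an arrangement that violate few constraints.

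## 5 A New Bound on the Probability of a Face

The Upper Bound Theorem counts faces by size only. When the $p_i$ differ, it leaves open the possibility that the same dimensions serve several groups of examples at once. The next theorem will show that the costs of the groups add up.

Throughout this section, $V$ is a finite set partitioned into classes $V_1,\dots,V_T$, and $\mathcal K$ is a family of subsets of $V$ that is closed under taking subsets. We assume that $V$ is placed in $\mathbb R^n$, $n\ge1$, so that disjoint members of $\mathcal K$ have disjoint convex hulls. We also fix integers $k_1,\dots,k_T\ge0$ whose sum $k$ satisfies $2k\ge n+2$. In particular, $k\ge2$.

**Theorem 7** *Let $F$ contain each element of $V_t$ independently with probability $\tau_t\in[0,1]$. Then*

$$\Pr(F\in\mathcal K)\le\sum_{t=1}^T\Pr\Big(\mathrm{Bin}\big((|V_t|-k_t-1)_+\,,\tau_t\big)<k_t\Big).$$

The proof counts monomials in the face ring, as in [15]. Its main step is Lemma 9. For one class, that lemma is essentially the algebraic form of the Grünbaum-Kalai-Sarkaria inequality, which [16] derives from a Lefschetz theorem. Versions with several classes were proposed in [17], where the case of planar bipartite graphs is proved. The idea of using generic coefficients in characteristic two to make a quadratic form anisotropic comes from [18, 19]. We give a direct proof for any number of classes, starting from the parity argument of van Kampen [20].

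Let $z(A,B)=z(B,A)$ be weights in a field of characteristic two, defined for disjoint $k$-subsets of a finite set. We write $A+i$ for $A\cup\{i\}$ and $A-i$ for $A\setminus\{i\}$. We call $z$ a *cycle* if

$$\sum_{i\notin A\cup B}z(A+i,B)=0\quad\text{for all disjoint }A,B\text{ with }|A|=k-1,\ |B|=k.$$

A placement of the set in $\mathbb R^{2k-2}$ is *generic* if any $2k-1$ of its points are affinely independent. Its *crossing sum* is the sum of $z(A,B)$ over the unordered pairs whose convex hulls meet.

**Lemma 8** *(van Kampen) The crossing sum of a cycle is the same for all generic placements.*

*Proof.* By passing through a third placement, it suffices to move one point $j$ to a new position $j'$, where all the points together with $j'$ are generic. Let $c(\cdot,\cdot)$ be the indicator that two hulls meet. For disjoint $A,B$ that avoid $j$, with $|A|=k-1$ and $|B|=k$, we claim that

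$$c(A+j,B)+c(A+j',B)+\sum_{i\in A}c(A-i+j+j',B)+\sum_{i\in B}c(A+j+j',B-i)\equiv0\pmod 2.\tag{4}$$

The affine dependencies of these $2k+1$ points form a plane. Those whose coefficients sum to $1$ on $A+j+j'$ form a line, if there are any. By genericity, each coefficient vanishes at most once on this line, and no two vanish together.

Requiring the coefficients to be nonnegative on $A+j+j'$ and nonpositive on $B$ therefore leaves either nothing or a segment with two distinct endpoints. The nonzero terms of (4) correspond to these endpoints, which proves the claim.

Multiply (4) by $z(A+j,B)$ and sum over $A$ and $B$. By the cycle condition, every indicator that involves both $j$ and $j'$ gets total coefficient zero. What remains is the difference of the two crossing sums. ∎

Take disjoint index sets $I_t$ with $|I_t|=2k_t$, and let $I$ be their union. Introduce an indeterminate $\lambda_{ai}$ for each $a\in I_t$ and $i\in V_t$, and put $\lambda_{ai}=0$ when the classes of $a$ and $i$ differ. Let $\mathbb F$ be the field of rational functions in these indeterminates over $\mathbb F_2$.

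We work in the ring $\mathbb F[X_i:i\in V]$, graded by the vector of degrees in the classes. We use the following objects:

- $\Theta$ is the ideal generated by the forms $\theta_a=\sum_i\lambda_{ai}X_i$, $a\in I$.
- $J$ is the ideal spanned by the monomials whose support is not in $\mathcal K$.
- $\mathcal P$ is the space of homogeneous polynomials of degree $(k_1,\dots,k_T)$.

Both ideals are homogeneous for this grading.

**Lemma 9** *If $|V_t|\ge2k_t$ for all $t$, then $\mathcal P\subseteq\Theta+J$.*

*Proof.* Let $\Omega$ be the space of linear functionals on the ring that vanish on $\Theta$ and on all monomials outside $\mathcal P$. We must show that any $\omega\in\Omega$ that vanishes on $J$ is zero.

*Step 1: a quadratic form.* For a set $A$, let $X_A=\prod_{i\in A}X_i$. For $k$-sets $A$ and $B$, let $[A,B]$ be the determinant whose columns are the vectors $\lambda_i=(\lambda_{ai})_{a\in I}$ for $i\in A$, followed by those for $i\in B$. It is zero if $A$ meets $B$, and the order of the columns is irrelevant in characteristic two. For $\omega,\omega'\in\Omega$, put

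$$z_{\omega,\omega'}(A,B)=\omega(X_A)\,\omega'(X_B)\,[A,B].$$

If $|A|=k-1$, then $\sum_{i\in V}\omega(X_AX_i)\lambda_i=0$, because $\omega$ vanishes on $\Theta$. The determinant is linear in each column and vanishes when a column is repeated. Hence

$$\sum_{i\notin A}z_{\omega,\omega'}(A+i,B)=0,\tag{5}$$

and similarly in the second argument. In particular, $z_{\omega,\omega}$ is a cycle. Let $q(\omega)$ be its crossing sum.

Suppose that $\omega$ vanishes on $J$. View the given placement in $\mathbb R^{2k-2}\supseteq\mathbb R^n$, and perturb it slightly so that it is generic. Disjoint members of $\mathcal K$ still have disjoint hulls, so every crossing pair contains a set outside $\mathcal K$. Thus $q(\omega)=0$. It remains to prove that $q$ vanishes only at zero.

*Step 2: $q$ is additive.* Order $V$ so that each class is an interval, and place it in this order on the moment curve of $\mathbb R^{2k-2}$. Any $2k$ points of this curve have, up to scale, a single affine dependency, and its signs alternate. Two disjoint $k$-sets therefore cross exactly when their elements alternate. It follows that $q(\omega+\omega')-q(\omega)-q(\omega')$ is the sum of $z_{\omega,\omega'}(A,B)$ over *ordered* alternating pairs.

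Take a copy $V'$ of $V$. Give the weight $z_{\omega,\omega'}(A,B)$ to the pair formed by $A\subseteq V$ and the copy $B'\subseteq V'$ of $B$. Give weight zero to all other pairs. By (5), this is a cycle on $V\cup V'$.

If each copy $i'$ is placed just after $i$ on the moment curve, the crossing sum is the sum over ordered pairs above. If $V$ and $V'$ are placed on opposite sides of a hyperplane, it is zero. By Lemma 8, $q(\omega+\omega')=q(\omega)+q(\omega')$.

*Step 3: a formula for $q$.* Let $\mathcal G$ be the set of class-preserving maps $g:I\to V$ whose fibres all have even size. For $g\in\mathcal G$, let $M_g=\prod_iX_i^{|g^{-1}(i)|/2}$, which is a monomial of $\mathcal P$. We claim that

$$q(\omega)=\sum_{g\in\mathcal G}\omega(M_g)^2\prod_{a\in I}\lambda_{a,g(a)}.\tag{6}$$

Both sides are additive and homogeneous of degree two, so it suffices to check (6) on a spanning set of $\Omega$.

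Let $U\subseteq\mathbb F^V$ be the common kernel of the $\theta_a$. For $u\in U$, let $\omega_u\in\Omega$ act on $\mathcal P$ by evaluation at $u$. These functionals span $\Omega$, because $\mathbb F$ is infinite and so any polynomial that vanishes on $U$ lies in $\Theta$.

A determinant $[A,B]$ is nonzero only if $A\cup B$ has $2k_t$ elements in each class $V_t$. If $A$ and $B$ also alternate, then $X_A,X_B\in\mathcal P$. Each $2k$-set has exactly one alternating partition. Put $b_{ai}=\lambda_{ai}u_i$, so that $\sum_ib_{ai}=0$ for each $a$. Expanding the determinants gives

$$q(\omega_u)=\sum_{g:I\to V\text{ injective}}\ \prod_ab_{a,g(a)}.\tag{7}$$

Now take commuting variables $\xi_a$ with $\xi_a^2=0$. Let $\ell_i=\sum_ab_{ai}\xi_a$, and let $E_i$ be the part of even degree of $\prod_a(1+b_{ai}\xi_a)$. The part of odd degree equals $\ell_iE_i$, since each of its terms of degree $2r+1$ occurs $2r+1$ times in that product. Therefore

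$$\prod_i(1+\ell_i)E_i=\prod_a\prod_i(1+b_{ai}\xi_a)=\prod_a\Big(1+\xi_a\sum_ib_{ai}\Big)=1.$$

Since $(1+\ell_i)^2=1$, we obtain $\prod_i(1+\ell_i)=\prod_iE_i$. The coefficient of $\prod_a\xi_a$ on the left is (7). On the right, it is $\sum_{g\in\mathcal G}\prod_ab_{a,g(a)}$, which is the right-hand side of (6) for $\omega_u$. This proves (6).

*Step 4: conclusion.* Suppose that $q(\omega)=0$. After rescaling $\omega$, every $\omega(M_g)$ is a polynomial in the $\lambda_{ai}$, and its square has only even exponents. The products $\prod_a\lambda_{a,g(a)}$ are distinct squarefree monomials. Different terms of (6) thus have different patterns of odd exponents, and they cannot cancel.

Hence $\omega(M_g)=0$ for all $g$. Every monomial of $\mathcal P$ is some $M_g$, so $\omega=0$. ∎

*Proof of Theorem 7.* We may assume that $|V_t|>2k_t$ whenever $k_t\ge1$, since otherwise one term of the bound equals $1$. By continuity, we may also assume that every $\tau_t<1$.

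Give each monomial of degree $(e_1,\dots,e_T)$ the mass $\prod_t\tau_t^{e_t}(1-\tau_t)^{|V_t|}$. This is the law of a monomial with independent geometric exponents, and the support of such a monomial is distributed as $F$. The monomials supported in $\mathcal K$ form a basis of the ring modulo $J$. Hence, degree by degree, $\Pr(F\in\mathcal K)$ is at most the mass of any homogeneous spanning set of this quotient.

In each class, complete the $2k_t$ independent forms $\theta_a$ to a basis of the linear forms by adding $|V_t|-2k_t$ *extra* forms. Call a monomial in the new basis *heavy* if, for every $t$, it has degree at least $k_t$ in the extra forms of class $t$.

A heavy monomial has a factor in $\mathcal P$ made of extra forms. By Lemma 9, this factor is congruent modulo $J$ to an element of $\Theta\cap\mathcal P$. The monomial is therefore congruent to a combination of monomials of the same degree with more factors $\theta_a$. By induction, the monomials that are not heavy span the quotient.

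Under our law, the degree in the extra forms of class $t$ is the number of successes before the $(|V_t|-2k_t)$-th failure, in trials of success probability $\tau_t$. For $k_t\geq1$, it is below $k_t$ exactly when the first $|V_t|-k_t-1$ trials contain fewer than $k_t$ successes. A union bound over $t$ completes the proof. ∎

## 6 Bounds for Arbitrary Posteriors

It remains to group the examples by their bias and to choose the integers $k_t$.

*Proof of Theorem 4.* We may assume that $\epsilon^2\Delta\ge60$, since otherwise the bound exceeds $1$. Let $T=\lceil3/\epsilon\rceil\le4/\epsilon$ and $L=\epsilon^3\Delta/512$. For $1\le t\le T$, let

$$\rho_t=\frac t{2T},\qquad\tau_t=\frac{\rho_t}{1-\rho_t}.$$

Assign each $i$ with $p_i>0$ to the class $t=\lceil2Tp_i\rceil$. We generate $\sigma_i$ in two stages. First, *retain* $i$ with probability $p_i/\rho_t$. Then, if $i$ is retained, set $\sigma_i=-1$ with probability $\rho_t$. In all other cases, $\sigma_i=+1$.

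Deleting the examples that are not retained preserves separability. We apply the inequality of Lemma 5 to the retained ones (it is trivial if there are none) and average over the first stage. This gives

$$\Pr(\sigma\text{ is separable})\le2\Pr(F\in\mathcal K_V).\tag{8}$$

Here the indices are placed independently, and $\Pr(i\in F)=p_i$. Let $V_t$ be the part of $V$ in class $t$. Given $V$, each element of $V_t$ is in $F$ independently with probability $\tau_t$.

Let $\mu_t$ be the sum of the $p_i$ in class $t$, and define

$$r_t=\sqrt{2L\mu_t},\qquad k_t=\max\big\{0,\ \lfloor(1-\rho_t)(\mu_t-2r_t)\rfloor\big\}.$$

We have $\rho_t-p_i\le1/(2T)$ in class $t$, and $\sum_t\mu_t\le\Delta$. Hence

$$2\sum_tk_t-2\ \ge\ \Delta-\frac\Delta T-4\sqrt{2LT\Delta}-(2T+2)\ \ge\ \Big(1-\frac\epsilon3-\frac\epsilon2-\frac\epsilon6\Big)\Delta\ \ge\ n.$$

Theorem 7 thus applies to $\mathcal K_V$ for every $V$.

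Let $s_t=|F\cap V_t|$. Let $s_t'$ count the elements of $F$ among the first $k_t+1$ elements of $V_t$, or among all of them if there are fewer. Averaging Theorem 7 over $V$ gives

$$\Pr(F\in\mathcal K_V)\le\sum_{t:\,k_t\ge1}\Pr(s_t-s_t'<k_t).\tag{9}$$

Fix $t$ with $k_t\ge1$. The variable $s_t$ is a sum of independent indicators and has mean $\mu_t$. The variable $s'_t$ is stochastically dominated by $\mathrm{Bin}(k_t+1,\tau_t)$, and $k_t+1\le2\mu_t$. The Chernoff and Hoeffding inequalities give

$$\Pr(s_t\le\mu_t-r_t)\le e^{-L},\qquad\Pr\big(s_t'\ge(k_t+1)\tau_t+r_t\big)\le e^{-L}.$$

By the choice of $k_t$, we have $(1+\tau_t)k_t\le\mu_t-2r_t$. Outside these two events, therefore,

$$s_t-s_t'>\mu_t-2r_t-k_t\tau_t-1\ge k_t-1.$$

So each term of (9) is at most $2e^{-L}$, and (8) gives $\Pi_n\le4Te^{-L}\le(16/\epsilon)e^{-L}$. ∎

For a random sample, the threshold is given by the true expected disagreement, and the pool can be chosen before the data are seen.

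**Corollary 10** *Let the inputs be drawn i.i.d. from a distribution without atoms, and let $m\to\infty$ with $n/m\to\kappa$.*

1. *If $\kappa<d_Q$, the probability that the labelling of $G_Q$ is separable tends to $0$, even for pools that depend on the inputs.*
2. *If $\kappa>d_Q$, there is a fixed sequence of voters for whose first $n$ members this probability tends to $1$.*

*Proof.* By the law of large numbers, $\Delta/m\to d_Q$. The first claim then follows from Theorem 4.

For the second, choose an integer $M$ with $d_Q+M^{-2}<\kappa$ and a Borel injection $\iota:\mathcal X\to\,]0,1[$. Let $p(\mathbf x)$ be the $Q$-weight of the classifiers that disagree with $B_Q$ on $\mathbf x$. Put $\psi=\lfloor Mp\rfloor+\iota$ and $f_j=B_Q\,\psi^{j-1}$. When the inputs are numbered by increasing $\psi$, Equation 2 gives $\mathbf EZ\le\Delta+m/M^2+M$. We conclude as in Proposition 3. ∎

Given any noise model $\eta(\mathbf x)=\Pr(y=1\mid\mathbf x)$, let $Q$ be the law of $\operatorname{sgn}(\eta(\cdot)-u)$ for $u$ uniform on $[0,1]$. Then $G_Q$ generates the training labels, and $d_Q=\mathbf E\,2\eta(1-\eta)$ is the limiting nearest-neighbour risk of [7]. Corollary 10 thus identifies this risk as the smallest number of features per example with which a linear model can interpolate the data.

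Exchanging examples and voters gives a limit on the populations of classifiers that motivate Proposition 3 of [2]. That proposition only needs a condition on pairs. The next result concerns the joint independence assumed in Condorcet's jury theorem.

**Corollary 11** *Let $h_i(\mathbf x)=\operatorname{sgn}\langle\mathbf v_i,\mathbf x\rangle$, $1\le i\le m$, be linear classifiers on $\mathbb R^n$ whose decision boundaries have probability zero under $D$. Let $\Delta=\sum_i2R(h_i)(1-R(h_i))$, where $R$ denotes the risk, and let $\epsilon\in\,]0,1]$. If $n\le(1-\epsilon)\Delta$, the total variation distance between the joint law of their errors and the product of its marginals is at least $1-(16/\epsilon)e^{-\epsilon^3\Delta/512}$.*

*Proof.* The labelling $(y\,h_i(\mathbf x))_i$ is almost surely separable for the vectors $\phi_i=\mathbf v_i$, with $\mathbf w=y\mathbf x$. Under the product law, Theorem 4 bounds the probability of the same event. ∎

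## 7 Conclusion

We have shown that the expected disagreement is the number of voters per example that a deterministic majority vote needs to reproduce the outputs of the Gibbs classifier (Proposition 3 and Theorem 4). This extends the perceptron capacity from fair labels to all independent labels, optimally over all features. When $W_Q$ is constant, the optimal probability of success is known exactly (Theorem 6).

Two questions remain open. For unequal biases, our error term has order $\Delta^{2/3}\ln^{1/3}\Delta$, and we do not know whether it can be reduced to $\sqrt\Delta$. Also, our lower bound on the size of the pool applies to binary voters, but the pool that attains it is real-valued and badly conditioned. We do not know whether binary voters can reach the same threshold.

## Footnotes

¹ Other conventions change $n$ by at most two. Adding the voter $-\sum_jf_j$ allows the weights to be a probability distribution, and adding a constant voter absorbs the rule $\operatorname{sgn}(0)=-1$.

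## References

[1] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363, 1999.

[2] A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *Advances in Neural Information Processing Systems 19*, 2006.

[3] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14:326–334, 1965.

[4] E. Gardner. The space of interactions in neural network models. *J. Physics A*, 21:257–270, 1988.

[5] E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48:27–42, 2020.

[6] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185:705–746, 2023.

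[7] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Information Theory*, 13:21–27, 1967.

[8] P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *J. Machine Learning Research*, 16:787–860, 2015.

[9] J. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.

[10] U. Wagner and E. Welzl. A continuous analogue of the Upper Bound Theorem. *Discrete & Computational Geometry*, 26:205–219, 2001.

[11] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *Proc. 26th FOCS*, 1985.

[12] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[13] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

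[14] U. Wagner. On a geometric generalization of the Upper Bound Theorem. *Proc. 47th FOCS*, 2006.

[15] R. Stanley. The Upper Bound Conjecture and Cohen-Macaulay rings. *Studies in Applied Mathematics*, 54:135–142, 1975.

[16] K. Adiprasito. Combinatorial Lefschetz theorems beyond positivity. arXiv:1812.10454, 2018.

[17] G. Kalai, E. Nevo, and I. Novik. Bipartite rigidity. *Trans. American Mathematical Society*, 368:5515–5545, 2016.

[18] S. Papadakis and V. Petrotou. The characteristic 2 anisotropicity of simplicial spheres. arXiv:2012.09815, 2020.

[19] K. Adiprasito, S. Papadakis, and V. Petrotou. Anisotropy, biased pairings, and the Lefschetz property for pseudomanifolds and cycles. arXiv:2101.07245, 2021.

[20] E. van Kampen. Komplexe in euklidischen Räumen. *Abh. Math. Sem. Univ. Hamburg*, 9:72–78, 1933.
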